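# A Logarithmic Rebinding Threshold for Geometry-Independent Gaussian Approximation of Synaptic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—In synaptic molecular communication (MC), neurotransmitters (NTs) compete for saturable receptors, so their contributions to the postsynaptic membrane potential (PSP) are statistically dependent. In this work, we determine when a Gaussian model of the received signal can nevertheless be guaranteed without knowing the geometry of the synapse. We consider the particle model in which free NTs move independently, each binding site holds one NT for an exponentially distributed time, and the signal is linear in the receptor occupancy. Let $b$ bound the mean number of binding events, and let the rebinding number $\rho$ be a history-uniform bound on the mean number of binding opportunities of one NT. We prove that the Wasserstein distance from the signal to the Gaussian law with the same mean and variance is $O(b^{1/2-1/(100\rho)})$, in units of a single-NT response scale. The constant is absolute. Conversely, for all large $b$ and $\rho$, we construct channels with engineered transport for which the distance is at least of order $b^{1/2-K/\rho}$, with $K$ absolute. Hence, the worst-case error is negligible on the noise scale $\sqrt b$ exactly when $\rho=o(\log b)$. A lower bound on the variance then gives a central limit theorem for the linearized PSP in arbitrary geometry. It holds for fixed observation time, unbinding rate, and membrane parameters, provided that the NT escape probability and the mean PSP per released NT stay bounded away from zero.

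## I. Introduction

Chemical synapses are natural MC systems and serve as templates for synthetic receivers based on ligand-binding receptors. The presynaptic cell releases NTs, which diffuse through the synaptic cleft, bind reversibly to receptors, and are eventually cleared. The postsynaptic membrane filters the random receptor occupancy into the PSP. Any analysis of detection or of synaptic reliability therefore needs the distribution of the PSP.

The obstacle is saturation. A bound NT turns other NTs away, these may bind elsewhere and turn away further NTs, and released NTs may rebind. Lotter, Schäfer, and Schober [1] replaced the spatial process by a chemical master equation (CME) and proposed a Gaussian model for the PSP. They argued that binding events are weakly enough dependent for a central limit theorem to hold, and they supported this by particle-based simulations. This raises the question of which physical property of a synapse makes the dependence weak enough.

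Saturating receivers have been described by a hypergeometric model [2] and by moment formulas for recharging traps [3]. Exact recursions and a formal mean-field limit were recently derived for particles coupled through a reactive surface [4]. Rigorous Gaussian limits are classical for well-mixed systems [5]. The closest spatial result is due to Heldman, Isaacson, Ma, and Spiliopoulos [6]. It covers general first- and second-order reactions, but it is asymptotic and requires a mean-field scaling with bounded reaction kernels. Other normal approximations for interacting systems assume many weak interactions [7] or spatially localized dependence [8]. In a synapse, however, a receptor can interact strongly with a nearby NT, while the same NT can also cross the entire cleft. To our knowledge, no Gaussian approximation is available that holds uniformly over geometries and degrees of saturation.

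In this paper, we show that the worst-case error is governed by a single-molecule quantity, the rebinding number $\rho$. All results concern the particle model of Section II, which has two-state binding sites and a linear readout. Our contributions are as follows:

1. The error of the Gaussian model, relative to the noise scale $\sqrt b$, is shown to be $O(b^{-1/(100\rho)})$ in every geometry.
2. The order $1/\rho$ of this exponent is shown to be optimal over the class of transport laws considered. This locates the threshold at $\rho\asymp\log b$.
3. For a positive escape probability, a geometry-independent lower bound on the PSP variance is derived.
4. For evenly loaded binding sites and nondegenerate variance, the usual square-root rate is obtained up to logarithmic factors.

The proofs use the second-class particle coupling for interacting particle systems [9] and Stein's method in the form developed by Chatterjee [10]; see [11] for its Poisson counterpart. The new step is to arrange all perturbations of the system as coalescing markers whose ages satisfy a Kraft inequality [12]. This bounds their interaction without any assumption of locality. The counterexamples use the sorting networks of Ajtai, Komlós, and Szemerédi [13] to amplify small fluctuations, in the spirit of [14].

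Section II introduces the model. Sections III and IV state the positive and the negative results, respectively. Section V evaluates the assumptions for common cleft models, and Section VI concludes the paper.

## II. System Model

### A. The Particle Model

We consider $N_0$ NTs and $C$ initially vacant *binders* on a finite time interval $[0,T]$. Each binder holds at most one NT, and binder $r$ releases its NT at rate $\kappa_r>0$. Some or all binders are postsynaptic receptors, with $\kappa_r=\kappa_{\rm d}$. The others may represent saturable transporters, buffers, or enzymes. The number of occupied receptors is denoted by $O(t)$.

An *encounter* is an instant at which a free NT would bind to a binder if that binder were vacant. A *route* is a finite, possibly empty list of encounters $(t_1,r_1),(t_2,r_2),\dots$ with increasing times. It records everything that matters about the free motion and degradation of an NT. The dynamics are as follows.

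- NT $i$ starts with a route drawn from a law $\mu_i$.
- If it encounters an occupied binder, it continues along its route.
- If it encounters a vacant binder, it binds and the rest of its route is discarded.
- If it is released from binder $r$ at time $t$, it draws a new route, with times after $t$, from a law $\mu_{r,t}$.

All routes are drawn independently. We assume that no fixed time is an encounter time with positive probability, so almost surely no two events coincide. The route laws may describe any domain, flow, first-order degradation, and deterministic release schedule. We call such a system a *channel*.

### B. The Rebinding Number

An NT *leaves* $r$ when it is released from $r$ or finds $r$ occupied. Let $r'$ denote the next binder on its route. A channel has *rebinding number at most $\rho$* if there are numbers $\rho_r\in[1,\rho]$ such that, whenever an NT leaves $r$,

$$
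1+\mathbb E[\rho_{r'}]\le\rho_r . \tag{1}
$$

Here, $\rho_{r'}=0$ if there is no next encounter. The expectation is taken under $\mu_{r,t}$ after a release at time $t$, and conditionally on the preceding entries of the route otherwise.

A channel has *escape probability at least $\theta>0$* if, in the same situations, the probability of no further encounter is at least $\theta$. Then (1) holds with $\rho_r=\rho=1/\theta$.

Throughout, $b\ge1$ denotes any upper bound on the mean number of binding events in $[0,T]$. Iterating (1) shows that each NT has at most $\rho$ encounters on average, so $b=\rho N_0$ is admissible. So is $b=\sum_r(1+\kappa_rT)$, since two bindings to the same binder are separated by a release.

### C. The Postsynaptic Potential

With the linearized membrane equation used in [1], the depolarization at time $T$ is

$$
V=\beta\int_0^T e^{-\alpha(T-t)}O(t)\,\mathrm dt, \tag{2}
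$$

where $\alpha>0$ is the leak rate and $\beta>0$ is the gain. More generally, a *signal* is a variable

$$
V=\int_0^T w(t)O(t)\,\mathrm dt+\sum_j c_jO(t_j), \tag{3}
$$

with a bounded deterministic weight $w$ and finitely many fixed samples. This includes $O(T)$ and all linear combinations of PSP values at different times. The scale of the response to one NT is

$$
q=\sum_j|c_j|+\min\Big\{\int_0^T|w(t)|\,\mathrm dt,\ \frac{\rho}{\kappa_{\rm d}}\sup_t|w(t)|\Big\},
$$

which we assume to be positive. Let $v=\mathbb E[V]$ and $\sigma^2=\operatorname{Var}(V)$, and let $Z$ be standard Gaussian. We measure the error of the Gaussian model by the Wasserstein distance

$$
\mathcal W=\sup_{h\ 1\text{-Lipschitz}}\big|\mathbb E[h(V)]-\mathbb E[h(v+\sigma Z)]\big| .
$$

Thus, $\mathcal W/\sigma$ is the distance between $(V-v)/\sigma$ and $Z$. The letters $K$ and $c$ denote positive absolute constants whose values may change between occurrences.

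## III. Statistics of the Postsynaptic Potential

### A. Gaussian Approximation in Arbitrary Geometry

Removing one NT changes the state of the channel by one molecule, and this discrepancy is handed on from NT to NT. Two discrepancies interact only if they meet. Since they merge two groups at a time, at most $2^k$ of them can gather on one NT within $k$ steps. On the other hand, a discrepancy survives $k$ steps with probability $O(e^{-ck/\rho})$. Balancing these effects gives our main result.

**Theorem 1.** *For every channel with rebinding number at most $\rho$ and at most $b$ binding events on average, and for every signal (3),*

$$
\sigma\le Kq\sqrt b\qquad\text{and}\qquad \mathcal W\le Kq\,b^{\frac12-\frac1{100\rho}} .
$$

*Proof:* The proof is given in Appendix A. ∎

The geometry, $N_0$, $C$, $T$, and the reaction rates enter only through $b$, $\rho$, and $q$. In particular, some binders may be exposed to arbitrarily many NTs while others are rarely visited.

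### B. A Lower Bound on the Variance

To standardize the PSP, we need a lower bound on $\sigma$. Some condition is necessary, since permanently saturated receptors produce no noise. It suffices that some occupied receptors are left alone for a short time.

**Theorem 2.** *Let the escape probability be at least $\theta$, and let $(t,t+\delta]\subset[0,T]$ with $0<\delta\le1/\kappa_{\rm d}$. Let $U(t)$ be the mean number of receptors that are occupied at time $t$ and are not encountered during $(t,t+\delta]$. Then the PSP (2) satisfies*

$$
\sigma^2\ge\frac{\kappa_{\rm d}(\theta\delta)^3}{33}\,\beta^2e^{-2\alpha(T-t)}\,U(t).
$$

**Corollary 1.** *Let the escape probability be at least $\theta$, and let $n\ge1$ bound the mean total number of encounters; $n=N_0/\theta$ is always admissible. Suppose that the PSP (2) has mean $v\ge\varepsilon\beta Tn$ for some $\varepsilon>0$. Then*

$$
\frac{c'}{\sqrt n}\le\frac\sigma v\le\frac{K'}{\sqrt n}\qquad\text{and}\qquad\frac{\mathcal W}{\sigma}\le K'n^{-\theta/100},
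$$

*where $c',K'>0$ depend only on $\theta,\varepsilon,\alpha,\kappa_{\rm d}$, and $T$.*

*Proof:* Both statements are proved in Appendix B. ∎

Hence, the standardized PSP becomes Gaussian along every sequence of synapses with $n\to\infty$ that satisfies these conditions with fixed parameters. The geometry may change arbitrarily along the sequence, and no mean-field limit has to exist.

### C. Evenly Loaded Binders

The rate improves if transport does not funnel NTs towards a few binders.

**Theorem 3.** *Suppose that an NT leaving $r$ next encounters $r'$ with conditional probability at most $Q(r,r')$, where all row and column sums of $Q$ are at most $1-1/\rho$. Suppose also that, for each binder, the mean number of NTs whose first encounter is with that binder is at most $\Lambda$. Put $\lambda=1+\Lambda+2T\max_r\kappa_r$. Then every signal with $\sigma>0$ satisfies*

$$
\frac{\mathcal W}{\sigma}\le K\rho^2\lambda^{3/2}\,\frac{q^2\sqrt C\,\ln^2(2C)}{\sigma^2}+K\lambda\,\frac{q^3C}{\sigma^3}.
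$$

*Proof:* The proof is given in Appendix C. ∎

If $\rho$ and $\lambda$ are bounded and $\sigma^2$ is of order $q^2C$, the error is $O(\ln^2C/\sqrt C)$.

## IV. Limits of the Gaussian Model

Theorem 1 loses its force when $\rho$ reaches the order of $\ln b$. This reflects a real effect. If two NTs arrive at a receptor almost simultaneously, one is delayed and the other passes. A receptor can therefore act as a comparator, and logarithmically many successive encounters suffice to sort a population of NTs.

**Theorem 4.** *There are absolute constants $c,K>0$ such that, for all $b,\rho\ge K$ and $\kappa_{\rm d}>0$, there is a channel with rebinding number at most $\rho$ and at most $b$ binding events on average for which $V=O(T)$ satisfies*

$$
\sigma\ge c\,q\,b^{\frac12-\frac K\rho}\qquad\text{and}\qquad\mathcal W\ge c\,\sigma .
$$

*The same statement holds for the PSP (2), with $c$ depending only on $\alpha/\kappa_{\rm d}$.*

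*Proof:* The proof is given in Appendix D. ∎

The construction chooses $T$ and guides NTs along timed paths. We do not claim that free diffusion realizes it.

Let $\mathcal E(b,\rho)$ be the supremum of $\mathcal W/(q\sqrt b)$ over all channels and signals allowed in Theorem 1. Theorems 1 and 4 together give the following threshold.

**Corollary 2.** *For $b,\rho\ge K$,*

$$
c\,b^{-K/\rho}\le\mathcal E(b,\rho)\le K\,b^{-1/(100\rho)} .
$$

*In particular, as $b\to\infty$, we have $\mathcal E(b,\rho)\to0$ if and only if $\rho/\ln b\to0$.*

For $\rho\ge\ln b$, the signals in Theorem 4 have $\sigma$ of the full order $q\sqrt b$. The failure of the Gaussian model is thus not caused by a degenerate variance.

## V. Application to Models of the Synaptic Cleft

### A. Diffusion with Discrete Receptors

Let NTs diffuse in an arbitrary domain and react at a finite rate in a neighborhood of each binder or on a partially reactive patch. Assume that the release position is independent of the capture position. Given the path and lifetime of an NT that never binds, its number of encounters is Poisson distributed with some mean $A$. If $\mathbb E[A]\le M$ for every starting point and time, Jensen's inequality gives $\mathbb E[e^{-A}]\ge e^{-M}$. Hence, Theorems 1 and 2 apply with $\theta=e^{-M}$. Finding $M$ is a linear, single-particle problem, and no boundary homogenization is needed.

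### B. The Homogenized Cleft and the CME

Consider the particle version of the one-dimensional cleft in [1], [2], with width $a$, diffusion coefficient $D$, degradation rate $\kappa_{\rm e}$, and boundary reactivity $\kappa_{\rm a}$. Every encounter occurs at the postsynaptic boundary and involves a uniformly chosen receptor. On an infinite horizon, the number of further encounters is geometric. Its mean is $\kappa_{\rm a}$ times the Green's function at that boundary, so we may take

$$
\rho=\frac1\theta=1+\frac{\kappa_{\rm a}\coth\big(a\sqrt{\kappa_{\rm e}/D}\big)}{\sqrt{D\kappa_{\rm e}}}.
$$

For fast diffusion, this is close to $1+\kappa_{\rm a}/(a\kappa_{\rm e})$, which is about $1.8$ for the default rates in [1] and $a=20$ nm.

For the CME in [1], with macroscopic binding rate $\kappa_{\rm a}(t)$, we may take $\rho=1/\theta=1+C\sup_t\kappa_{\rm a}(t)/\kappa_{\rm e}$. Both models satisfy the assumptions of Theorem 3 with $Q(r,r')=(1-\theta)/C$ and $\Lambda=N_0/C$.

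## VI. Conclusion

For channels with two-state saturable binders and a linear readout, we determined when the Gaussian model is accurate regardless of geometry. On the scale $q\sqrt b$, the worst-case error vanishes exactly when the rebinding number is $o(\log b)$. This identifies limited rebinding as a physical condition under which the weak-dependence argument of [1] is valid for the spatial process itself.

The Gaussian laws above use the exact mean and variance of the particle model. We have not shown that the CME reproduces these moments. We have also not evaluated the absolute constants, so the bounds are not numerical certificates for a synapse with a few hundred receptors. Cooperative receptor kinetics, the nonlinear membrane equation, and the threshold for purely diffusive transport remain for future work.

## Appendix

### A. Proof of Theorem 1

We normalize $q=1$ and use two standard results.

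*Variance inequality.* Let $H$ be a square-integrable function of finitely many independent variables and of an independent marked Poisson process. For a variable $j$, let $H_{\setminus j}$ be any function not depending on it. For a Poisson point $j$, let $H_{\setminus j}$ be $H$ evaluated without that point. Then

$$
\operatorname{Var}(H)\le\mathbb E\sum_j(H-H_{\setminus j})^2 . \tag{4}
$$

This combines the Efron–Stein inequality [15, Thm. 3.1] with the Poisson Poincaré inequality and the Mecke formula [16, Thms. 18.7 and 4.1].

*Stein's equation* [17, Lemma 2.4]. For $\sigma>0$ and 1-Lipschitz $h$, the equation

$$
\sigma^2f'(x)-(x-v)f(x)=h(x)-\mathbb E[h(v+\sigma Z)] \tag{5}
$$

has a solution with $\|f'\|_\infty\le1/\sigma$ and $\|f''\|_\infty\le2/\sigma^2$.

#### 1) Sources and markers

Give each binder $r$ an independent Poisson process of *ticks* of rate $2\kappa_r$. A tick at time $t$ carries an *instruction*, which is "stay" or a route from $\mu_{r,t}$, each with probability $1/2$. In the latter case, the occupant of $r$, if any, leaves along that route. The instruction of NT $i$ is its initial route. The NTs and the ticks are called *sources*, and a configuration $\omega$ consists of all sources with their instructions. This construction realizes the channel.

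We also allow an artificial instruction, "delete". For an NT, it means that the NT is absent. For a tick, it means that the occupant, if any, is destroyed. Let $\omega^s$ be $\omega$ with the instruction of source $s$ replaced by "delete", and put $D_sF(\omega)=F(\omega)-F(\omega^s)$.

Each source creates at most one *marker*, which bears its name. Every NT initially carries its own marker. A tick places its marker on the occupant, if any, just before the instruction is executed. Markers travel with their carrier and vanish if it is destroyed. They change carrier by a single rule:

> When an NT encounters an occupied binder, all markers on the bound NT move to the passing NT.

Thus, markers that share a carrier stay together. When two markers first share a carrier, we say that they *join*.

A marker is *active* from the first time it lies on a bound NT. Its *events* are the encounters and ticks that involve its carrier, as the passing or the bound NT, starting with the event that activates it. Its *age* is zero before activation. The age increases by one at each event and grows at rate $\kappa_r$ while the carrier is bound to $r$. Let $L_s$ be the final age of marker $s$, with $L_s=0$ if the marker is not created.

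**Lemma 1.** *The following statements hold for every configuration.*

(a) *The evolution under $\omega^s$ is the evolution under $\omega$ with the current carrier of $s$, if any, removed, up to renaming of NTs.*

(b) *Until $s$ joins $j$ in $\omega$, marker $s$ has the same position and age in $\omega$ and in $\omega^j$.*

(c) *For $k\ge0$, each NT carries at most $2^k$ active markers of age at most $k$, and at most one inactive marker.*

*Proof:* Statement (a) holds up to and at the creation of the marker. It is clearly preserved by ticks, by events not involving the carrier, and by encounters made by the carrier. In the remaining case, the carrier is bound to $r$ and another NT arrives. This NT passes under $\omega$ and binds under $\omega^s$. Afterwards, $r$ is occupied in both systems, and they differ by the passing NT, which is the new carrier.

By (a), an event affecting $s$ can differ between $\omega$ and $\omega^j$ only if it involves the carrier of $j$. At such an event, $s$ and $j$ join. This proves (b).

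For (c), we claim that the active markers on each NT satisfy

$$
\sum 2^{-\mathrm{age}}\le1 . \tag{6}
$$

When an NT passes an occupied binder, the sums of the two NTs are halved and added. At a binding or a tick, one sum is halved and at most one marker of age one is added. Between events, the sums do not increase. This proves (6), and hence the first bound. Only active markers change carrier, so an inactive marker lies on its original NT. ∎

By (a), $D_sV$ is the signal generated by the successive carriers of $s$. It vanishes if $s$ is never active, and the definition of $q$ gives

$$
|D_sV|\le\max\{1,L_s/\rho\}. \tag{7}
$$

#### 2) Lifetime of a marker

**Lemma 2.** *The mean number of markers that become active is at most $3b$. For $x\ge0$,*

$$
\mathbb E\sum_s\mathbf 1\{L_s>x\}\le9b\,2^{-x/(9\rho)} .
$$

*Proof:* The marker of an NT becomes active only if that NT binds. Ticks on occupied binders occur at twice the rate of releases, and there are no more releases than bindings. This gives the bound $3b$.

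Reveal ticks as they occur, and reveal each route one entry ahead: its first entry when it starts, and the next entry whenever the NT passes a binder. For an active marker, define $\Phi=4\rho_r-1$ if its carrier is bound to $r$. Put $\Phi=4\rho_{r'}$ if the carrier is free with next binder $r'$, and $\Phi=0$ if it has no next binder. Then age plus $\Phi$ is a supermartingale:

- When the carrier binds, the age rises by one and $\Phi$ falls by one.
- When the carrier passes a binder or hands the marker on, the age rises by one. By (1), $\Phi$ falls by at least three on average.
- While the carrier is bound to $r$, time and ticks together raise the age at mean rate $3\kappa_r$. Releases occur at rate $\kappa_r$ and lower $\Phi$ by at least three on average.

Since $0\le\Phi\le4\rho$, the further growth of the age after any stopping time following activation has conditional mean at most $4\rho$. It therefore exceeds $8\rho$ with probability at most $1/2$. The age has jumps of size $1\le\rho$, so iteration shows that, conditionally on the history at activation, $L_s>1+9\rho m$ has probability at most $2^{-m}$. Thus, $L_s>x$ has conditional probability at most $3\cdot2^{-x/(9\rho)}$. Summing over the activation times proves the claim. ∎

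Lemma 2 and (7) give, for $k\ge0$,

$$
\mathbb E\sum_sL_s^3\le K\rho^3b,\qquad
\mathbb E\sum_s\big(|D_sV|^2+|D_sV|^3\big)\le Kb, \tag{8}
$$

$$
\mathbb E\sum_s|D_sV|^2\,\mathbf 1\{L_s>k\}\le Kb\,2^{-k/(10\rho)} . \tag{9}
$$

#### 3) Interaction of markers

Fix $k\ge0$ and put $g_s=D_sV\cdot\mathbf 1\{L_s\le k\}$, so that $|g_s|\le1+k/\rho$. Let $\omega\setminus j$ be the configuration without source $j$, with $g_j(\omega\setminus j)=0$. Define

$$
A_j(\omega)=\{s:\ g_s(\omega)\ne g_s(\omega\setminus j)\},\qquad\Gamma_k=\mathbb E\sum_j|A_j|^2 .
$$

Let $m_j$ count the markers $s\ne j$ that join $j$ and have age at most $k$ immediately before doing so. A newly created marker counts as having had age zero.

**Lemma 3.** *We have*

$$
\Gamma_k\le9b+9\,\mathbb E\sum_jm_j^2\le K4^k\rho^3b . \tag{10}
$$

*Proof:* Suppose that $s\ne j$ is not counted in $m_j$. By Lemma 1(b), either its whole history is the same in $\omega$ and $\omega^j$, or its age exceeds $k$ in both. In either case, $g_s(\omega)=g_s(\omega^j)$.

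If $j$ is an NT, then $\omega^j$ and $\omega\setminus j$ have the same evolution. If $j$ is a tick, let $\omega^\circ$ be $\omega$ with "stay" at $j$. Removing this tick from $\omega^\circ$ changes no trajectory. It affects only the ages of the markers that join $j$ at its creation. Hence, every $s\ne j$ not counted in $m_j(\omega^\circ)$ satisfies $g_s(\omega^j)=g_s(\omega^\circ)=g_s(\omega\setminus j)$. It follows that

$$
|A_j(\omega)|\le\mathbf 1\{L_j>0\}+m_j(\omega)+m_j(\omega^\circ),
$$

where the last term is omitted if $j$ is an NT. Since "stay" has probability $1/2$, the expected sum of squares of the last terms is at most $2\,\mathbb E\sum_jm_j^2$. This proves the first inequality.

For the second, take $j$ with $m_j>0$ and consider the first event at which another marker joins it. If $j$ is active at this event, put $u(j)=j$. Otherwise, $j$ lies on a passing NT that receives active markers, and we let $u(j)$ be one of them. Every event at which a marker joins $j$ is then an event of $u(j)$. By Lemma 1(c), each contributes at most $2^k+1$ to $m_j$, so $m_j\le(2^k+1)L_{u(j)}$.

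An event involves at most one inactive marker. Hence, an active marker $u$ equals $u(j)$ for at most $1+L_u$ sources $j$. Therefore,

$$
\sum_jm_j^2\le(2^k+1)^2\sum_u(1+L_u)L_u^2\le8\cdot4^k\sum_uL_u^3,
$$

and (8) completes the proof. ∎

#### 4) A covariance identity

We use a variant of [10, Lemma 2.3] that involves only the differences $D_s$. Given the sources, assign independent pairs of instructions $(I_s,I_s')$. For an NT, these are two independent initial routes. For a tick, one is "stay" and the other is a route, in random order.

For $p\in(0,1)$, let the $\xi_s$ be independent Bernoulli variables with mean $p$. Configuration $\omega$ uses the instructions $I_s$. Configuration $\omega'$ uses $I_s$ if $\xi_s=1$ and $I_s'$ otherwise. Both have the law of the channel. Given the sources, $(\xi_s)$ is independent of $\omega$, and it is also independent of $\omega'$. Put

$$
a_s=\frac{\xi_s}{p}-\frac{1-\xi_s}{1-p},\qquad\text{so that}\qquad
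\mathbb E[a_s]=0,\quad\mathbb E|a_s|=2,\quad\mathbb E[a_s^2]=\frac1{p(1-p)} .
$$

Let $F$ and $H$ be bounded functions of $V$. At $p=1$, the two configurations coincide. At $p=0$, their initial routes are independent, and so are their route-carrying ticks, by Poisson splitting. Hence, $H(\omega)$ and $F(\omega')$ are then independent. Given the sources, the expectation of $H(\omega)F(\omega')$ is a polynomial in $p$. Differentiating it and integrating back yields

$$
\operatorname{Cov}(H,F)=\int_0^1\mathbb E\sum_sa_sH(\omega)F(\omega')\,\mathrm dp .
$$

The products $H(\omega)F(\omega'^s)$ and $H(\omega^s)F(\omega'^s)$ do not depend on $\xi_s$. The product $H(\omega^s)F(\omega')$ is independent of $\xi_s$, given the sources, because $I_s$ and $I_s'$ have the same law. Each of the three therefore has mean zero after multiplication by $a_s$, and

$$
\operatorname{Cov}(H,F)=\int_0^1\mathbb E\sum_sa_s\,D_sH(\omega)\,D_sF(\omega')\,\mathrm dp . \tag{11}
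$$

We will apply Hölder's inequality with the weights $|a_s|$. For nonnegative $X_s$ depending on only one of the two configurations, the independence noted above gives

$$
\mathbb E\sum_s|a_s|X_s=2\,\mathbb E\sum_sX_s . \tag{12}
$$

#### 5) Gaussian approximation

Let $S_p=\sum_sa_sD_sV(\omega)D_sV(\omega')$. By (11), (12), and (8),

$$
\sigma^2=\int_0^1\mathbb E[S_p]\,\mathrm dp\le2\,\mathbb E\sum_s|D_sV|^2\le Kb .
$$

This is the first claim of the theorem.

Assume $\sigma>0$, and let $f$ solve (5). Taylor's formula gives $|D_s(f(V))-f'(V)D_sV|\le|D_sV|^2/\sigma^2$. Apply (11) with $H=f(V)$ and $F=V$. By Hölder's inequality, (12), and (8), the Taylor remainders contribute at most $Kb/\sigma^2$. Taking expectations in (5) therefore gives

$$
\mathcal W\le\frac1\sigma\int_0^1\mathbb E\big|S_p-\mathbb E[S_p]\big|\,\mathrm dp+\frac{Kb}{\sigma^2}. \tag{13}
$$

Let $\tilde S_p=\sum_sa_sg_s(\omega)g_s(\omega')$. The Cauchy–Schwarz inequality with (8), (9), and (12) gives

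$$
\mathbb E|S_p-\tilde S_p|\le Kb\,2^{-k/(20\rho)} .
$$

Removing source $j$ from both configurations changes $\tilde S_p$ by at most

$$
2(1+k/\rho)^2\Big(\sum_{s\in A_j(\omega)}|a_s|+\sum_{s\in A_j(\omega')}|a_s|\Big).
$$

Given $\omega$, the first sum has second moment at most $|A_j(\omega)|^2/(p(1-p))$. The analogous bound holds for the second sum given $\omega'$. Hence, (4) yields

$$
\operatorname{Var}(\tilde S_p)\le\frac{16(1+k/\rho)^4\,\Gamma_k}{p(1-p)} .
$$

Since $(p(1-p))^{-1/2}$ is integrable, (13) implies, for every $k\ge0$,

$$
\mathcal W\le\frac K\sigma\Big[(1+k/\rho)^2\sqrt{\Gamma_k}+b\,2^{-k/(20\rho)}\Big]+\frac{Kb}{\sigma^2}. \tag{14}
$$

We always have $\mathcal W\le2\sigma\le K\sqrt b$. This proves the theorem if $\rho\ge\ln b$ or $\sigma\le b^{1/2-1/(100\rho)}$. Otherwise, choose $2^k=b^{2/5}$. By (10), the bracket in (14) is at most

$$
Kb^{9/10}(1+\ln b)^{7/2}+b^{1-1/(50\rho)}\le Kb^{1-1/(50\rho)} .
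$$

Moreover, $b/\sigma^2\le b^{1/50}$. Substituting these bounds and $\sigma>b^{1/2-1/(100\rho)}$ into (14) proves the theorem. ∎

### B. Proofs of Theorem 2 and Corollary 1

We ignore the "stay" ticks, so ticks on receptors have rate $\kappa_{\rm d}$. Let $I=(t,t+\delta]$. Call a receptor *good* if it is occupied at time $t$, is not encountered in $I$, and has exactly one tick in $I$, whose route is empty.

Let $E_r$ be the event that receptor $r$ is occupied at time $t$ and would not be encountered in $I$ if its occupant were destroyed at time $t$. By Lemma 1(a), destroying an NT creates no new encounters. Hence, $\sum_r\Pr\{E_r\}\ge U(t)$.

In the modified system, $r$ is vacant until its next encounter. Thus, $E_r$ is independent of the ticks of $r$ in $I$. With probability at least $\kappa_{\rm d}\theta\delta\,e^{-\kappa_{\rm d}\delta}$, there is exactly one such tick and its route is empty. If $E_r$ also occurs, the original and the modified system have the same encounters in $I$, so $r$ is good. The mean number of good receptors is therefore at least $\kappa_{\rm d}\theta\delta\,U(t)/e$.

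Let $\tau_r\in I$ be the tick time of a good receptor. Moving these times within $I$ changes no encounter and leaves the set of good receptors unchanged. Condition on this set and on all data other than these times. The $\tau_r$ are then independent. The density of $\tau_r$ is proportional to the probability that a route starting at that time is empty, so it is at most $1/(\theta\delta)$. Any such density has variance at least $(\theta\delta)^2/12$.

Under this conditioning,

$$
V=\text{const}+\sum_{r\text{ good}}\beta\int_t^{\tau_r}e^{-\alpha(T-u)}\,\mathrm du .
$$

Each summand has slope at least $\beta e^{-\alpha(T-t)}$ in $\tau_r$. Its variance is thus at least $\beta^2e^{-2\alpha(T-t)}(\theta\delta)^2/12$. Taking expectations and using $12e<33$ proves Theorem 2.

For Corollary 1, note that $\mathbb E[O(t)]\le n$ and $\int_0^T\mathbb E[O(t)]\,\mathrm dt\ge\varepsilon Tn$. In particular, $\varepsilon\le1$ and $v\le\beta Tn$. Furthermore, $U(t)$ is at least $\mathbb E[O(t)]$ minus the mean number of encounters in $(t,t+\delta]$. With $\delta=\min\{\varepsilon T/4,1/\kappa_{\rm d}\}$, we obtain

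$$
\int_0^{T-\delta}U(t)\,\mathrm dt\ge\varepsilon Tn-2\delta n\ge\varepsilon Tn/2 .
$$

Hence, $U(t)\ge\varepsilon n/2$ for some $t$, and Theorem 2 bounds $\sigma$ below by a constant times $\beta\sqrt n$. Theorem 1 with $b=n$, $\rho=1/\theta$, and $q\le\beta T$ gives the remaining bounds. ∎

### C. Proof of Theorem 3

Normalize $q=1$. The row sums of $Q$ give (1) with $\rho_r=\rho$, and we may take $b=\lambda C$. We improve the second inequality in (10). The sum $\sum_jm_j^2$ is at most the number of ordered pairs plus the number of ordered triples of distinct markers that eventually share a carrier.

The *origin* of a source is the binder of the tick, or the binder first encountered by the NT. A *flight* is the passage from one binder to the next encounter. Condition on all tick times and on the first entries of the initial routes.

If three markers come to share a carrier, two of them join at some binder, and the third joins later at a binder $r$. Their itineraries up to then form a tree with root $r$ and four branches, which may have length zero. Distinct edges correspond to distinct flights.

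Fix the three sources and the sequences of binders along the branches. Each required flight can be identified at its departure, and only then is its destination revealed. By successive conditioning, the probability of this tree is at most the product of the entries of $Q$ along its edges.

The mean number of ordered triples of distinct sources with prescribed origins is at most $\lambda^3$, because the ticks are Poisson and the initial routes are independent. We now sum over each branch with its endpoint fixed, starting from the leaves. The column sums give a factor of at most

$$
\sum_{\ell\ge0}\sum_{r_0}Q^\ell(r_0,r)\le\rho
$$

per branch. There are $C$ roots and three choices for the first pair. Thus, the mean number of triples is at most $3C\rho^4\lambda^3$. The same argument bounds the mean number of pairs by $C\rho^2\lambda^2$.

It follows that $\Gamma_k\le KC\rho^4\lambda^3$ for all $k$. Taking $k=10\rho\log_2C$ in (14) proves the theorem. ∎

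### D. Proof of Theorem 4

A *wire* carries at most one NT. A *comparator* takes two wires and puts the maximum of their occupancies on one output and the minimum on the other. By [13], $n$ wires can be sorted by $O(\log n)$ layers of disjoint comparators. We sort occupied wires first.

#### 1) One stage

A *stage* with $M$ input wires treats $x$ incoming NTs as follows. Independently, each NT is discarded with probability $1/2$ and is otherwise placed on a uniformly random input. Surplus NTs on an input are discarded. A comparator network, in which wires may be dropped, is then applied. Let $Y(x)$ be the number of occupied outputs.

The following stage shrinks the population while preserving a fixed fraction of a given difference in the input.

**Lemma 4.** *Let $\gamma=2^{-m}$ with an integer $m\ge11$, and let $M\ge\gamma^{-8}$ be a power of two. Let $x_-\ge0$ and $1\le\Delta\le\gamma M/4$ be integers with $x_-+\Delta\le M$. There is a stage with $O(M)$ comparators, depth $O(m)$, and at most $\gamma M$ outputs such that $Y(x)$ is stochastically increasing, $\operatorname{Var}(Y(x))\le M$ for $x\le M$, and*

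$$
\mathbb E[Y(x_-+\Delta)]-\mathbb E[Y(x_-)]\ge\Delta/8 .
$$

*Proof:* Put $n_\ell=2^{10\cdot2^\ell}$ for $\ell\ge1$, and let $h$ be the first index with $n_h\ge\gamma^{-4}$. Then $n_h\le\gamma^{-8}\le M$. Put $z_\ell=\max\{n_\ell^{3/4},\gamma n_\ell\}$. This equals $n_\ell^{3/4}$ for $\ell<h$ and $\gamma n_h$ for $\ell=h$.

At level $\ell$, partition the inputs into consecutive blocks of size $n_\ell$. In each block, sort the wires retained at the previous level; at level one, sort the inputs. Let $S_\ell(x)$ be the number of NTs entering one such sorter. Retain the wires of ranks $a_\ell+1,\dots,a_\ell+z_\ell$, as far as they exist, where

$$
a_\ell=\max\big\{0,\lfloor\mathbb E[S_\ell(x_-)]-z_\ell/4\rfloor\big\}.
$$

After level $h$, at most $\gamma M$ wires remain. The depth is $O(\sum_{\ell\le h}\log n_\ell)=O(m)$. The number of comparators is

$$
O\Big(M\log n_1+M\sum_{\ell\ge2}n_{\ell-1}^{-1/4}\log n_\ell\Big)=O(M).
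$$

Adding an NT raises $Y$ by zero or one. It also raises $S_\ell$ by zero or one, and only if it lands in the corresponding block. This gives monotonicity. By (4), it also gives $\operatorname{Var}(Y(x))\le M$ and $\operatorname{Var}(S_\ell(x))\le n_\ell$ for $x\le M$.

For $x_-\le x\le x_-+\Delta$, we have

$$
0\le\mathbb E[S_\ell(x)]-\mathbb E[S_\ell(x_-)]\le\frac{\Delta n_\ell}{2M}\le\frac{z_\ell}8 .
$$

Hence, the condition $a_\ell\le S_\ell(x)<a_\ell+z_\ell$ can fail only if $S_\ell(x)$ deviates from its mean by at least $z_\ell/4$. By Chebyshev's inequality, this has probability at most $16n_\ell^{-1/2}$. These probabilities sum to less than $1/32$.

An additional NT raises $Y$ if it is placed on an empty input and the above condition holds in all $h$ blocks containing that input. A given input is empty with probability at least $1-x/(2M)\ge1/2$. The mean increase is therefore at least $\frac12(\frac12-\frac1{32})>\frac18$. Summing over $x$ proves the lemma. ∎

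#### 2) A chain of stages

Let $\nu$ and $J$ be integers with $32\le J\le\nu/10$. Choose integers $m_0,\dots,m_{J-1}$, as equal as possible, with sum $\nu+5J-13$. They lie in $[\nu/J+3,\nu/J+6]$. Put

$$
M_0=4^\nu,\qquad M_{j+1}=2^{-m_j}M_j,\qquad\Delta_j=2^{\nu+6-5j}.
$$

Then $M_J=2^{\nu+13-5J}=128\Delta_J$.

For $j<J$, we have $m_j\ge11$, $\Delta_j\ge32$, and $\log_2M_j\ge\nu/2+13\ge8m_j$. The ratio $\Delta_j/M_{j+1}$ increases with $j$ and equals $1/4$ at $j=J-1$. Thus, the size conditions of Lemma 4 hold at every step.

Let $X_0$ be binomial with parameters $M_0$ and $1/2$, and put $x_0=(M_0-\Delta_0)/2$. We construct $X_j\le M_j$ and integers $x_j$ such that

$$
\Pr\{X_j\le x_j\}\ge\pi_j>0,\qquad\Pr\{X_j\ge x_j+\Delta_j\}\ge\pi_j . \tag{15}
$$

For $j=0$ and large $\nu$, the de Moivre–Laplace theorem gives (15) with an absolute constant $\pi_0$.

Given (15), we have $0\le x_j$ and $x_j+\Delta_j\le M_j$. Apply Lemma 4 with $M_j$, $m_j$, $x_-=x_j$, and $\Delta=\Delta_j$. Let $X_{j+1}=Y(X_j)$, using fresh randomness, and put

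$$
x_{j+1}=\lceil\mathbb E[Y(x_j)]\rceil+\Delta_j/32 .
$$

Then $x_{j+1}+\Delta_{j+1}\le\mathbb E[Y(x_j+\Delta_j)]-\Delta_j/32$. Monotonicity and Chebyshev's inequality give (15) at $j+1$ with

$$
\pi_{j+1}=\pi_j\big(1-2^{10}M_j/\Delta_j^2\big)\ge\pi_j\big(1-2^{-j-2}\big).
$$

Hence, $\pi_J\ge\pi_0/2$. On one of the two events in (15), $X_J$ differs from its mean by at least $\Delta_J/2$. We conclude that

$$
0\le X_J\le M_J,\qquad\operatorname{Var}(X_J)\ge cM_J^2 . \tag{16}
$$

#### 3) Realization as a channel

Release $N_0=M_0$ NTs, each of which reaches the first stage with probability $1/2$. Use one receptor for each input wire of each stage, one for each comparator, and one for each final output. Assign to the successive layers of receptors time slots of length $\eta\le1/\kappa_{\rm d}$, separated by gaps of length $1/(\kappa_{\rm d}^2\eta)$. An NT on a wire encounters the next receptor on that wire at an independent uniform time in that receptor's slot. The routes are specified as follows.

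- On entering a stage, an NT is degraded with probability $1/2$. Otherwise, it is sent to a uniformly random input receptor.
- An NT that finds an input or final output receptor occupied is degraded. An NT released from an input receptor follows the corresponding wire.
- An NT that finds a comparator receptor occupied follows the minimum wire. An NT released from it follows the maximum wire.
- NTs on dropped wires, NTs released from final outputs, and NTs released after the next slot has begun are degraded.

These rules define route laws as in Section II. As $\eta\to0$, with probability tending to one, every NT bound before the final layer is released in the gap following its slot, and no NT is released during the final slot. The channel then implements the chain exactly.

Each receptor is encountered only in its own slot, so it binds at most $1+\kappa_{\rm d}\eta\le2$ times on average. The mean number of bindings is thus at most $K_1 4^\nu$, with an absolute constant $K_1\ge1$.

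Let $d=O(\nu/J)$ bound the number of layers in a stage, counting the final outputs as part of the last stage. Define $\rho_r$ as $d$ plus the number of layers from that of $r$ to the end of its stage, inclusive. Within a stage, $\rho_r$ falls by at least one per encounter. On entering the next stage, the mean of the next value is at most $\frac12\cdot2d\le\rho_r-1$. Hence, (1) holds with rebinding number at most $2d\le K_2\nu/J$, where $K_2$ is absolute.

Given large $b$ and $\rho$, choose $\nu$ maximal with $K_14^\nu\le b$, and put $J=\max\{32,\lceil K_2\nu/\rho\rceil\}$. Then $J\le\nu/10$, the channel meets both constraints, and

$$
M_J=2^{\nu+13-5J}\ge c\,b^{1/2-K/\rho}. \tag{17}
$$

#### 4) Distance from the Gaussian law

Let $T$ be the end of the final slot. As $\eta\to0$, the bounded variable $O(T)$ converges in law to $X_J$. For small $\eta$, (16) therefore gives

$$
\sigma\ge c\,qM_J\qquad\text{and}\qquad v\le K\sigma, \tag{18}
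$$

where $q=1$.

For the PSP, let $T$ be later by $1/\kappa_{\rm d}$. The contribution of earlier layers vanishes as $\eta\to0$, and $V\le\beta N_0/\alpha$. Thus, $V$ converges in law, with its first two moments, to a sum of $X_J$ i.i.d. positive terms that are independent of $X_J$. Their mean $\bar v$ equals $\beta/\alpha$ times a positive function of $\alpha/\kappa_{\rm d}$. The limit has mean at most $\bar vM_J$ and variance at least $\bar v^2\operatorname{Var}(X_J)$. Since $q\le\beta/\alpha$, (18) holds again, with $c$ depending only on $\alpha/\kappa_{\rm d}$.

In both cases, $V\ge0$. The test function $h(x)=\max\{-x,0\}$ gives

$$
\mathcal W\ge\sigma\,\mathbb E\big[\max\{Z-v/\sigma,0\}\big]\ge c\,\sigma .
$$

Together with (17) and (18), this proves the theorem. ∎

## References

[1] S. Lotter, M. Schäfer, and R. Schober, "Molecular noise in synaptic communication," arXiv:2201.05431, 2022.

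[2] S. Lotter, M. Schäfer, J. Zeitler, and R. Schober, "Saturating receiver and receptor competition in synaptic DMC: Deterministic and statistical signal models," arXiv:2103.05341, 2021.

[3] G. Handy, S. D. Lawley, and A. Borisyuk, "Role of trap recharge time on the statistics of captured particles," *Phys. Rev. E*, vol. 99, 022420, 2019.

[4] D. S. Grebenkov, "Coupling diffusing particles through surface encounters," arXiv:2612.22429, 2026.

[5] T. G. Kurtz, "Limit theorems for sequences of jump Markov processes approximating ordinary differential processes," *J. Appl. Probab.*, vol. 8, pp. 344–356, 1971.

[6] M. Heldman, S. Isaacson, J. Ma, and K. Spiliopoulos, "Fluctuation analysis for particle-based stochastic reaction-diffusion models," arXiv:2206.10819, 2022.

[7] L. Hodgkinson, R. McVinish, and P. K. Pollett, "Normal approximations for discrete-time occupancy processes," arXiv:1801.00542, 2018.

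[8] T. Trauthwein and J. E. Yukich, "Second-order Poincaré inequalities and localization on the Poisson space," arXiv:2605.23292, 2026.

[9] T. M. Liggett, *Stochastic Interacting Systems: Contact, Voter and Exclusion Processes*. Springer, 1999.

[10] S. Chatterjee, "A new method of normal approximation," *Ann. Probab.*, vol. 36, pp. 1584–1610, 2008.

[11] G. Last, G. Peccati, and M. Schulte, "Normal approximation on Poisson spaces: Mehler's formula, second order Poincaré inequalities and stabilization," *Probab. Theory Relat. Fields*, vol. 165, pp. 667–723, 2016.

[12] L. G. Kraft, "A device for quantizing, grouping, and coding amplitude-modulated pulses," M.S. thesis, MIT, 1949.

[13] M. Ajtai, J. Komlós, and E. Szemerédi, "Sorting in $c\log n$ parallel steps," *Combinatorica*, vol. 3, pp. 1–19, 1983.

[14] L. G. Valiant, "Short monotone formulae for the majority function," *J. Algorithms*, vol. 5, pp. 363–366, 1984.

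[15] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[16] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge Univ. Press, 2017.

[17] L. H. Y. Chen, L. Goldstein, and Q.-M. Shao, *Normal Approximation by Stein's Method*. Springer, 2011.
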